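# The Cost of Taylor-TreeSHAP: When and Why Linear Time Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional TreeSHAP returns all Shapley values of a decision tree in linear time. Laberge and Pequignot extended it to Shapley-Taylor indices, but reported that the optimization behind the linear running time did not carry over. We determine when linear time can be recovered. Consider trees with $L$ leaves, depth $D$ and $d\ge D$ features, where $d^k\le L$, so that the explanation of order $k$ is no larger than the tree. Let $\Delta=D-\log(L/d)$. We prove that the pairwise indices cost

$$\Theta\Big(L+\frac{L\,\Delta\log(4d/\Delta)}{\log L}\Big)$$

operations, and that order $k$ has linear cost if and only if $\Delta\log^{k-1}(4d/\Delta)=O(\log L)$. For $L=2^D$ the threshold lies at $d=2^{\Theta(D^{1/k})}$ features. For deep trees the cost reaches $L^{2-1/k}$, up to logarithmic factors.

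The upper bounds come from a new algorithm. The lower bounds use no complexity hypothesis, and hold for every arithmetic program whose rounding errors never give credit to an unused feature. This condition cannot be removed: without it, deep trees admit a polynomially faster algorithm.

**Keywords:** TreeSHAP, Shapley-Taylor Indices, Lower Bounds, Numerical Stability, Explainability

## 1. Introduction

Tree ensembles are among the few accurate models whose Shapley values can be computed exactly. Given an input and a baseline, Interventional TreeSHAP (Lundberg et al., 2020) explains a tree with $L$ leaves in $O(L)$ time, by passing sums of leaf contributions toward the root.

Laberge and Pequignot (2022) proved this algorithm correct and adapted it to the pairwise Shapley-Taylor indices of Sundararajan et al. (2020). Their Taylor-TreeSHAP runs a double loop at each leaf, so it takes $O(LD^2)$ time at depth $D$. At the end of their Section 4.3, they remark that they found the upward propagation not to generalize to these indices. They leave open whether another method could restore linear time.

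Several algorithms for interactions have appeared since. Zern et al. (2023) and Nadel and Wettenstein (2026) share work across many baselines. TreeSHAP-IQ (Muschalik et al., 2024) and Quadrature-TreeSHAP (Wettenstein et al., 2026) handle any order $k$ in the path-dependent setting by accumulating contributions edge by edge. The latter takes $O(LD^k)$ time, or $O(LD^{k-1})$ with a fixed quadrature rule. For one baseline, the same accumulation is exact in $O(LD^{k-1})$ time.

The lower bounds we know of count the size of the output (Hasegawa and Okada, 2025), the size of a stored state (Kim et al., 2026), or queries to a black box (Uribarri and Matakos, 2026). None of them excludes a running time linear in the size of the tree plus the size of the explanation.

This paper makes three contributions.

1. We give an algorithm that improves on $O(LD^{k-1})$. For example, it explains every tree of depth $D$ in $O(2^D)$ time as long as $\log d=O(D^{1/k})$, where $d$ is the number of features.
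2. We prove lower bounds for all programs that keep the Dummy property under rounding. They show that the algorithm is optimal up to a constant factor for $k=2$. For every $k$, they show that it runs in linear time whenever any such program can.
3. We show that the lower bound for $k=2$ fails by a polynomial factor if the Dummy property is required only in exact arithmetic.

Our tools have classical origins. The tables in our algorithm follow Lupanov (1956) and Arlazarov et al. (1970). Deriving an operation count from a stability requirement is an idea of Miller (1975), and Demmel (2013) studies programs in which each result uses only the data on which it depends. Two of our three lower bounds apply standard methods for union circuits, namely counting and Nechiporuk's argument (see Jukna and Sergeev, 2013), to a new random tree. The threshold for higher orders needs a further argument on each side, which splits paths at geometrically growing heights.

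**Section 2** defines the problem and the cost measure. **Section 3** presents the algorithm. **Section 4** proves the lower bounds and the main theorem. **Section 5** considers programs with cancellations, and **Section 6** concludes.

## 2. Interactions of a Decision Tree

Throughout, the order $k\ge2$ is fixed and $r:=k-1$. Constants hidden in $O,\Omega,\Theta$ may depend on $k$. Logarithms are in base 2.

### 2.1 Shapley-Taylor Indices

Let $[d]$ be a set of $d$ features, and let

$$W(s,d):=\frac{s!\,(d-s-1)!}{d!}=\int_0^1 p^s(1-p)^{d-s-1}\,dp .$$

**Definition 1 (Shapley-Taylor Indices).** For a game $\nu:2^{[d]}\to\mathbb R$ and a set $K$ of $k$ features, let

$$\Phi_K:=\sum_{S\subseteq[d]\setminus K}W(|S|,d)\,\nabla_K(S),\qquad \nabla_K(S):=\sum_{K'\subseteq K}(-1)^{k-|K'|}\nu(S\cup K').$$

For $k=2$ these are the off-diagonal entries of Laberge and Pequignot, whose formulas give the diagonal entries in $O(L+d)$ time. In general, $k\Phi_K$ is the top-order index of Sundararajan et al. (2020).

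### 2.2 The Reduced Tree

Fix a decision tree, an input $\boldsymbol x$ and a baseline $\boldsymbol z$. The payoff $\nu(S)$ is the prediction at the point that agrees with $\boldsymbol x$ on $S$ and with $\boldsymbol z$ elsewhere.

The TreeSHAP recursion branches only at nodes that separate $\boldsymbol x$ from $\boldsymbol z$ on a feature that has not separated them before. Keeping these nodes and the visited leaves gives, in linear time, a full binary tree that we call the *reduced tree*.

The two edges below a node testing feature $i$ carry the *literals* $(i,X)$ and $(i,Z)$, according to which point follows them. No feature occurs twice on a path. For a leaf $l$ with value $v_l$, let $S_X(l)$ and $S_Z(l)$ be the features of the $X$-literals and $Z$-literals on its path, and let $S(l)$ be their union. Laberge and Pequignot (2022, Section 4) show that

$$\nu(S)=\sum_l v_l\,\mathbb 1\big(S_X(l)\subseteq S\big)\,\mathbb 1\big(S_Z(l)\cap S=\emptyset\big).$$

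They also prove the next formula for $k=2$. Thies et al. (2026) give formulas of this kind for any order.

**Lemma 2 (Leaf Contribution).** *Let $\mathcal L_K:=\{l:K\subseteq S(l)\}$. Then*

$$\Phi_K=\sum_{l\in\mathcal L_K}(-1)^{|K\cap S_Z(l)|}\;W\big(|S_X(l)\setminus K|,\,|S(l)|\big)\;v_l .$$

*In particular, the coefficient of $v_l$ in $\Phi_K$ is non-zero exactly when $l\in\mathcal L_K$.*

**Proof.** By the integral form of $W$, we have $\Phi_K=\int_0^1(1-p)^{k-1}\,\mathbb E[\nabla_K(S)]\,dp$, where $S$ contains each feature outside $K$ independently with probability $p$.

Consider the term of one leaf $l$. If $K\not\subseteq S(l)$, its derivative $\nabla_K$ vanishes. Otherwise, with $\alpha=|S_X(l)\setminus K|$, the expectation is $(-1)^{|K\cap S_Z(l)|}v_l\,p^\alpha(1-p)^{|S(l)|-k-\alpha}$. Integrating gives the formula. ∎

### 2.3 The Dummy Property under Rounding

**Definition 3 (Program).** A *program* for a reduced tree is a list of nodes. It starts with the inputs $v_l$ and any real constants. Each later node applies one of $+,-,\times,\div$ to two earlier nodes. For all leaf values, the program must avoid division by zero and hold each $\Phi_K$ at a designated node. Its *cost* is its number of operations.

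A program may depend in any way on the splits, on $\boldsymbol x$ and on $\boldsymbol z$, and the work of finding it is free. It does not branch on the leaf values.

We use the standard model of floating-point arithmetic (Higham, 2002). The result of each operation $g$ is multiplied by its own factor $1+\delta_g$, where the $\delta_g$ are arbitrary numbers with $|\delta_g|\le\varepsilon$.

Call a feature *unused* if it lies in $S(l)$ for no leaf with $v_l\ne0$. An unused feature is a dummy of $\nu$, so all of its interactions are zero.

**Definition 4 (Dummy-Safe Program).** A program is *dummy-safe* if, for some $\varepsilon>0$, every rounded execution returns $\Phi_K=0$ whenever $K$ contains an unused feature.

Taylor-TreeSHAP is dummy-safe. So is any program whose error on $\Phi_K$ is bounded by a multiple, however large, of $\sum_{l\in\mathcal L_K}|v_l|$. This includes every program that is componentwise backward stable.

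As an example of what is excluded, suppose that an index equal to $v_1$ is computed as $(v_1+v_2)-v_2$. When $v_1=0$, the result is about $\delta v_2$. An unrelated leaf has then created an interaction that does not exist.

**Definition 5 (Cost of Order $k$).** Let $C_k(L,D,d)$ be the least number such that every reduced tree over $d$ features, with at most $L$ leaves and depth at most $D$, has a dummy-safe program of at most that cost.

We always assume

$$k\le D\le d,\qquad d^k\le L\le 2^D. \tag{1}$$

The depth and size of a reduced tree automatically satisfy $D\le d$ and $L\le 2^D$. The condition $d^k\le L$ ensures that writing the output is never the bottleneck. Our bounds involve three quantities:

$$\Delta:=D-\log\frac Ld,\qquad \beta:=\log\frac{4d}{\Delta},\qquad \kappa_k:=\frac{\Delta\,\beta^{k-1}}{\log L}. \tag{2}$$

Note that $\log d\le\Delta\le D$ and $\beta\ge2$. The first $\log(L/d)$ levels have so few nodes that each can afford $d$ operations, and $\Delta$ counts the remaining levels. Describing a set of $\Delta$ literals takes about $\beta$ bits per literal.

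## 3. Efficient Propagation

Running times in this section include all bookkeeping. We use a random access machine with $O(\log L)$-bit words and unit-cost arithmetic on leaf values.

### 3.1 Naive Propagation

Fix $b\in\{0,\dots,k\}$. Give leaf $l$ the weight

$$w_l=(-1)^{k-b}\,W(|S_X(l)|-b,\,|S(l)|)\,v_l$$

if $|S_X(l)|\ge b$ and $|S_Z(l)|\ge k-b$, and the weight zero otherwise. For a set $Q$ of $k$ literals, let $F[Q]$ be the total weight of the leaves whose path contains $Q$.

By **Lemma 2**, $\Phi_K$ is the sum of $F[Q]$ over the $2^k$ sets $Q$ that have one literal for each feature of $K$. Each term is taken with $b$ equal to the number of $X$-literals in $Q$. Forming these sums and precomputing $W$ take $O(d^k)=O(L)$ time. It is therefore enough to compute $F$ for one $b$ at a time.

For an edge $e$, let $\lambda(e)$ be its literal and let $w(e)$ be the total weight below it. One upward pass computes every $w(e)$. A *request* is a pair $(e,R)$, where $R$ is a set of $r$ literals strictly above $e$. To *serve* it is to add $w(e)$ to the entry $F[\{\lambda(e)\}\cup R]$, possibly through intermediate sums.

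**Lemma 6 (Edge Sums).** *A procedure that starts from $F=0$, uses only additions, and serves each request exactly once computes $F$. The resulting program is dummy-safe.*

**Proof.** The weight $w_l$ reaches $F[Q]$ only if $Q$ lies on the path of $l$. It then does so exactly once, through the lowest edge of that path whose literal is in $Q$. Under rounding, $\Phi_K$ is therefore the sum in **Lemma 2** with each term multiplied by factors $1+\delta_g$. If $K$ contains an unused feature, all of these terms are zero. ∎

Serving requests one by one takes $O(LD^{r})$ time. We now serve them in groups.

### 3.2 Grouping Requests Near the Leaves

We use the standard fact that, for $x\ge c\ge1$, a set of at most $x$ elements has at most $(\mathrm ex/c)^c$ subsets of size at most $c$.

**Lemma 7 (Tabulation).** *Let $\ell$ be an integer with $\Delta\le\ell\le D$. Call an edge low if its tail has depth at least $D-\ell$. The requests $(e,R)$ in which all of $R$ comes from low edges can be served in time $O\big(L(1+\ell\beta/\log L)^r\big)$.*

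**Proof.** Let $c=\min\{\ell,\lfloor \log L/(8k\beta)\rfloor\}$. If $c=0$, then $\ell=O(\ell\beta/\log L)$, and we serve the $O(L\ell^r)$ requests one by one.

Otherwise, let $B=\lceil\ell/c\rceil=O(1+\ell\beta/\log L)$. Split the $2d$ literals into $B$ blocks of size at most $\lceil 2d/B\rceil\le 3dc/\ell$. A *chunk* is a subset of one block with at most $c$ elements. The number of chunks in a block is at most

$$(3\mathrm ed/\ell)^c\le2^{2\beta c}\le L^{1/(4k)}.$$

Number the chunks using a trie of their sorted elements, and tabulate the result of inserting into a chunk any literal of its block. This takes $O(BL^{1/(2k)}c)=O(BL)$ time.

Traverse the tree depth first. Within each block, cut the low literals of the current path into groups of $c$, in order of appearance. This partitions them into at most $B$ full chunks and at most $B$ partial ones. The partition can be maintained in $O(B)$ time per edge.

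At a low edge $e$, take every ordered tuple $(H_1,\dots,H_r)$ of chunks from the partition above $e$, with repetitions allowed. Add $w(e)$ to a table cell $T[\lambda(e),H_1,\dots,H_r]$. Over the whole tree this takes $O(LB^r)$ time.

Finally, fix an order on the literals. For each visited cell $T[\lambda,H_1,\dots,H_r]$ and each $\mu_1<\dots<\mu_r$ with $\mu_i\in H_i$, add the cell to $F[\{\lambda,\mu_1,\dots,\mu_r\}]$. Every low literal above $e$ lies in exactly one chunk of the partition, so each request is served once. Since $d\le\sqrt L$, initializing and expanding the table takes time

$$O\big(d\,(BL^{1/(4k)})^r c^r\big)=O\big(B^rL^{3/4}\log^rL\big)=O(LB^r).\qquad∎$$

### 3.3 Grouping Requests That Reach the Top

We divide the lower part of the tree into $r$ zones. A request with a literal above all of them has too few literals left to meet every zone. Across a zone that it misses, sums can be passed upward and merged, as they are for Shapley values.

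**Theorem 8 (Complexity Reduction).** *All indices of order $k$ can be computed by a dummy-safe algorithm in time*

$$O\Big(L\,\big(1+\min\{\kappa_k,\;D\beta/\log L\}\big)^{k-1}\Big).$$

**Proof.** Let $\ell_0=0$ and $\ell_i=\lceil 2k\beta\,\ell_{i-1}+(k+1)\Delta\rceil$ for $1\le i\le r$. Then $\ell_r=O(\Delta\beta^{r-1})$, so $\ell_r\beta/\log L=O(\kappa_k)$. Apply **Lemma 7** with $\ell=\min\{\ell_r,D\}$, which takes the stated time. If $\ell_r\ge D$, every request has been served. Assume $\ell_r<D$. We serve the remaining requests in $O(L)$ time.

*Zone $i$* consists of the edges whose tail has depth in $[D-\ell_i,\,D-\ell_{i-1})$. The edges above zone $r$ form the *top*. The remaining requests are those in which $R$ meets the top. Since $2^D=2^\Delta L/d$ and $2^\Delta\ge d$, the choice of $\ell_i$ gives

$$2^{D-\ell_i}\cdot 2d\cdot 2^{2k\beta\ell_{i-1}}\;\le\;2L\,2^{-k\Delta}\;\le\;2L/d^k\qquad(1\le i\le r). \tag{3}$$

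By (3) with $i=1$, there are $O(L/d^k)$ edges outside zone 1. Each has at most $d^r$ requests, which we serve one by one.

Now let $e$ be in zone 1. Let $U_j$ be the set of literals above $e$ in zone $j$, and let $\pi_i$ be the node at depth $D-\ell_i$ on the path to $e$. A set $R$ that meets the top misses at least one of the zones $1,\dots,r$. Its *type* is the first zone that it misses. Thus $R$ has type $i$ exactly when both of the following hold:

- It consists of literals from $U_1,\dots,U_{i-1}$ and literals above $\pi_i$.
- It meets each of $U_1,\dots,U_{i-1}$, and it meets the top.

These conditions depend on $e$ only through $(\pi_i,U_1,\dots,U_{i-1})$. So, for each $i$, we add $w(e)$ to a cell $T_i[\pi_i,\lambda(e),U_1,\dots,U_{i-1}]$. At the end, we add each visited cell of $T_i$ to $F[\{\lambda\}\cup R]$ for all of its sets $R$ of type $i$, where $\lambda$ is the literal of the cell. Each remaining request is served once.

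The set $U_j$ has at most $(2\mathrm ed/\ell_j)^{\ell_j}\le2^{2\beta\ell_j}$ possible values. By (3), the table $T_i$ has at most $2L/d^k$ cells. Expanding one cell takes $O(d^r)$ time, so all expansions take $O(L)$ time.

It remains to address cells in constant time. As in **Lemma 7**, number the possible values of each $U_j$ with $j<r$, and tabulate the insertion of any literal. By (3) with $i=r$, these tables have $O(L/d^k)$ entries, each computed in $O(d)$ time. The traversal then maintains all the $U_j$ and $\pi_i$ in constant time per edge. **Lemma 6** completes the proof. ∎

**Algorithm 1** summarizes the procedure.

```
Algorithm 1: Zoned Taylor-TreeSHAP (for one value of b)

 1: compute w(e) for every edge in one upward pass
 2: apply Lemma 7 with ℓ = min(ℓ_r, D)
 3: if ℓ_r ≥ D then return F
 4: for each edge e, in depth-first order do
 5:     if e is outside zone 1 then
 6:         serve each request (e, R) in which R meets the top
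 7:     else for i = 1, ..., r do
 8:         T_i[π_i, λ(e), U_1, ..., U_{i-1}] += w(e)
 9: for each i and each visited cell of T_i, with literal λ, do
10:     for each set R of type i do F[{λ} ∪ R] += cell
11: return F
```

## 4. Limits of Propagation

### 4.1 From Programs to Unions

We say that a family of sets is *built with $u$ unions* if all of its non-empty members occur in a list of the following form. The list starts with the singletons and continues with $u$ sets, each of which is the union of two earlier sets, called its *operands*.

**Lemma 9 (No Cancellation).** *If a reduced tree has a dummy-safe program of cost $u$, then the family $(\mathcal L_K)_{|K|=k}$ can be built with at most $u$ unions.*

**Proof.** Under rounding, each node $g$ is a rational function of $(v,\delta)$ that is defined near the origin. Let

$$g^0(\delta)=g(0,\delta),\qquad g^l(\delta)=\frac{\partial g}{\partial v_l}(0,\delta).$$

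Call $g$ *null* if $g^0\equiv0$, and let $\operatorname{supp}g=\{l:g^l\not\equiv0\}$. The input $v_l$ is null and has support $\{l\}$. Constants have empty support.

Let $g$ be the node holding $\Phi_K$. At $v=0$ every feature is unused, so $g$ is null. If $l\notin\mathcal L_K$ and only $v_l$ is non-zero, then $K$ contains an unused feature. Hence $g^l\equiv0$. If $l\in\mathcal L_K$, then $g^l(0)\ne0$ by **Lemma 2**. Therefore $\operatorname{supp}g=\mathcal L_K$.

It now suffices to prove the following claim: the support of a null operation $g$ is empty, or is the support of a null operand, or is the union of the supports of two null operands. Let $f,f'$ be the operands of $g$.

1. *Product or quotient.* One factor, or the numerator, must be null. Call it $f$. Then $g^l$ is $f^l$ times a rational function that does not depend on $l$. So $\operatorname{supp}g$ is $\operatorname{supp}f$ or is empty.
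2. *Sum or difference of a node with itself.* Then $g$ is $2f(1+\delta_g)$ or $0$, and the claim holds.
3. *Sum or difference of distinct nodes, neither of which is an operation.* If both are constants, the support is empty. Otherwise one is an input, so both are null and their supports are united.
4. *Sum or difference of distinct nodes, the later of which, $f'$, is an operation.* Then $f'=(1+\delta_{f'})\tilde f$, where neither $f$ nor $\tilde f$ involves $\delta_{f'}$. For $*\in\{0,l\}$, the function $f^*\pm(1+\delta_{f'})\tilde f^*$ vanishes identically only if both terms do. So both operands are null, and their supports are united. ∎

**Corollary 10 (Reading the Leaves).** $C_k\ge L/4$.

**Proof.** Take the complete tree of depth $\lfloor\log L\rfloor\ge k$ in which each level tests its own feature. If $K$ consists of $k$ of these features, then $\mathcal L_K$ contains all the leaves. Building it takes more than $L/2-1\ge L/4$ unions. ∎

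### 4.2 A Random Tree

If $d\le4\log L$, then $\kappa_2$ and $\kappa_k$ are $O(1)$, because $y\log^r(4/y)$ is bounded on $(0,1]$. In that case all the lower bounds below follow from **Corollary 10**. We therefore assume $d>4\log L$. Together with (1), this gives $d>32$ and $\Delta>5$.

Choose powers of two $m=2^h$ and $q=2^p$ with

$$\frac L{2d}<m\le \frac Ld,\qquad \frac d8<q\le \frac d4 .$$

Set $n=\max\{p,\lfloor\Delta/4\rfloor\}$ and $a=\lfloor d/(2n)\rfloor$. Then

$$\frac\Delta8\le n\le\min\Big\{\Delta-1,\frac d4\Big\},\qquad \frac\beta5\le\log a\le\beta,\qquad d^r<2m. \tag{4}$$

The bounds on $\log a$ hold because $\max\{2,\,d/(4\Delta)\}\le a\le4d/\Delta$. In particular,

$$\kappa_2/40\;\le\;n\log a/\log L\;\le\;\kappa_2. \tag{5}$$

**Shape.** The tree starts with a complete binary *trunk* that has $h$ levels of internal nodes. Each of the $m$ positions below the trunk holds a *gadget*. A gadget is a chain of $n-p$ internal nodes, each with one leaf child, followed by a complete binary tree with $p+1$ levels of internal nodes. The $q$ internal nodes on its last level are its *terminals*.

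The tree has $m(n-p+2q)\le L$ leaves and depth $h+n+1\le D$. An internal node has *height* $y$ if it lies $y$ levels above the terminals. Heights $1,\dots,n$ lie in the gadgets, and heights $n+1,\dots,n+h$ lie in the trunk.

**Features.** Reserve disjoint sets of features $J,A_1,\dots,A_{n+h}$, with $|J|=q$ and

$$|A_y|=a\quad(y\le n),\qquad |A_y|=\lfloor d/(4h)\rfloor\ge1\quad(y>n).$$

Their total size is at most $d/4+d/2+d/4=d$. In every gadget, the terminals test the $q$ features of $J$, one each. Every node of height $y\ge1$ tests an independent uniform feature of $A_y$. With $\boldsymbol x=\boldsymbol 1$, $\boldsymbol z=\boldsymbol 0$ and all thresholds equal to $1/2$, this tree is its own reduced tree.

Fix $j\in J$. For each gadget $t$, let $Y_t$ be the set of features above its terminal that tests $j$. This set has one feature at each height. For a set $R$ of $r$ features outside $J$, let

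$$M_R:=\{t:R\subseteq Y_t\}.$$

Let $u_j$ be the least number of unions that builds the family $(M_R)_R$.

**Lemma 11 (No Sharing).** *If $\mathbb E[u_j]\ge m\,\xi$ for every $j\in J$, then $C_k\ge L\xi/16$.*

**Proof.** The set $\mathcal L_{R\cup\{j\}}$ consists of the leaves below the $j$-terminals of the gadgets in $M_R$. Apply **Lemma 9**, and keep only the unions used to build these sets.

A union used for $j$ produces a non-empty set of leaves below $j$-terminals, so it cannot also be used for some $j'\ne j$. Replacing each leaf by its gadget turns the unions used for $j$ into unions that build $(M_R)_R$. Hence $C_k\ge\sum_j u_j$ for every outcome. Take expectations and use $qm\ge L/16$. ∎

### 4.3 Three Lower Bounds

For pairs, the sets $M_R$ determine all the features on the gadget paths. A short list of unions cannot hold that much information.

**Lemma 12 (Pairs).** $C_2=\Omega\big(L(1+\kappa_2)\big)$.

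**Proof.** By (5) and **Corollary 10**, we may assume $n\log a\ge4\log L$. Fix $j$. The features of the sets $Y_t$ at heights $1,\dots,n$ are uniform over $a^{mn}$ outcomes. The outcome is determined by the sets $M_{\{i\}}$ with $i\in A_1\cup\dots\cup A_n$. There are $na\le d/2<m$ such sets.

Let $u=\lfloor mn\log a/(4\log L)\rfloor$. Since $n\log a\le d/2$, we have $u\le L/8$ and $m+u+1\le L$. A construction with at most $u$ unions is described by two operands per union and by one position, or the mark "empty", for each $M_{\{i\}}$. Padding to exactly $u$ unions, the number of descriptions is at most

$$(m+u+1)^{2u+m}\le L^{2u}L^{m}\le a^{mn/2}\,a^{mn/4}.$$

Thus $\Pr[u_j\le u]\le a^{-mn/4}\le1/2$, and $\mathbb E[u_j]\ge(u+1)/2\ge m\kappa_2/320$. Apply **Lemma 11**. ∎

For higher orders, we first use the fact that many gadget paths have few features in common. Let

$$\sigma:=1+\frac{\log(1+\kappa_2)}{\beta}.$$

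**Lemma 13 (Small Intersections).** $C_k=\Omega\big(L(1+\kappa_2)^{k-1}/\sigma\big)$.

**Proof.** Again assume $n\log a\ge4\log L$, which implies $n\ge4k$. Set

$$\tau=\Big\lceil\frac{4\log L}{\log a}\Big\rceil\le n,\qquad s=\Big\lceil4+\frac{4\log(\mathrm en/\tau)}{\log a}\Big\rceil.$$

By (5), we have $\kappa_2/200\le n/\tau\le\kappa_2$. By (4), it follows that $s=O(\sigma)$.

Fix $j$. The probability that some $s$ of the sets $Y_t$ all agree at $\tau$ of the heights $1,\dots,n$ is at most

$$m^s\,(\mathrm en/\tau)^\tau\,a^{-(s-1)\tau}\le a^{s\tau/4}\,a^{s\tau/4}\,a^{-3s\tau/4}\le\tfrac12 .$$

Suppose that this event does not occur. Consider the $m\binom nr$ pairs $(t,R)$ with $R\subseteq A_1\cup\dots\cup A_n$ and $t\in M_R$. There are at most $(d/2)^r<m$ such sets $R$, so at most $sm$ pairs have $|M_R|<s$.

For any other pair, start at $M_R$ and repeatedly move to an operand containing $t$. Stop just before the size drops below $s$. This yields a union $V\subseteq M_R$ with $|V|\ge s$, and an operand of $V$ that contains $t$ and has fewer than $s$ elements. Charge the pair to $V$.

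A given union $V$ is charged by fewer than $2s$ values of $t$. It is charged by at most $\tau^r$ sets $R$, because $R$ lies in every $Y_{t'}$ with $t'\in V$. Therefore

$$2s\tau^r u_j\ge m(n/r)^r-sm .$$

This holds with probability at least $1/2$, so $\mathbb E[u_j]\ge m\,\big(\Omega(\kappa_2^r/\sigma)-1\big)$. Apply **Lemma 11**, and absorb the negative term using **Corollary 10**. ∎

When $L=2^D$, these two bounds become superlinear only once $\log d$ exceeds $\sqrt D$. To reach the threshold $D^{1/k}$, we also use the features of the trunk. The next proof places one feature at each of $r$ scales, which is the pattern that the zones of **Theorem 8** cannot merge.

**Lemma 14 (One Feature per Scale).** $C_k=\Omega\big(L(1+\kappa_k)^{1/(k-1)}\big)$.

**Proof.** The case $k=2$ is **Lemma 12**, so let $r\ge2$. If $n>\log L$, then $\Delta>\log L$ and

$$\kappa_k^{1/r}=\beta(\Delta/\log L)^{1/r}\le\kappa_2 .$$

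Since $\sigma\le1+\kappa_2$, **Lemma 13** gives the result in this case.

Assume $n\le\log L$, so that $\kappa_k\le8\beta^r$. By **Corollary 10**, we may assume that $\kappa_k$, and hence $\beta$, exceeds a large constant. Then $\log L\le\Delta\beta^r$. As $n,h\le\log L$, every $A_y$ satisfies

$$|A_y|\ge\frac d{8\log L}\ge\frac{2^\beta}{32\beta^r}\ge\beta\,2^{\beta/2}. \tag{6}$$

Also $n>\log d-3\ge\beta-3\ge16r$. Define

$$\gamma=\big\lceil(\log L/n)^{1/r}\big\rceil,\qquad\theta=\frac\beta{8\gamma}\ge\frac{\kappa_k^{1/r}}{128},\qquad n_i=\gamma^{i-1}n\quad(1\le i\le r).$$

Fix $j$. We show that $\mathbb E[u_j]\ge m\theta/8$, which suffices by **Lemma 11**.

*Step 1: each gadget is typical with probability at least $1/2$.* Fix a gadget $t$. The path to another gadget $t'$ leaves the path to $t$ at a trunk node, of height $y>n_1$. The *class* of $t'$ is the largest $i\le r$ with $n_i<y$.

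At most $2^{\gamma n_i}$ gadgets have class $i$. For $i<r$ this is because $y\le n_{i+1}=\gamma n_i$. For $i=r$ it is because $\gamma n_r\ge\log L$.

Call $t$ *typical* if, for every $i$ and every $t'$ of class $i$, the sets $Y_t$ and $Y_{t'}$ agree at fewer than $n_i/(2\theta)$ of the heights $1,\dots,n_i$. At these heights the two paths use distinct nodes. Let $\tau_i=\lceil n_i/(2\theta)\rceil$. By (6) and the inequality $2\mathrm e\theta\le\beta$, a given $t'$ violates the condition with probability at most

$$\binom{n_i}{\tau_i}\big(\beta2^{\beta/2}\big)^{-\tau_i}\le\Big(\frac{2\mathrm e\theta}{\beta2^{\beta/2}}\Big)^{\tau_i}\le2^{-\beta n_i/(4\theta)}=2^{-2\gamma n_i}.$$

Hence $t$ fails to be typical with probability at most $\sum_i2^{-\gamma n_i}\le r2^{-n}\le1/2$.

*Step 2: partners.* Take a construction of $(M_R)_R$ with $u_j$ unions. For each union that has $\{t\}$ as an operand and produces a larger set, choose an element $t'\ne t$ of that set. Call it a *partner* of $t$. Each union supplies at most two partners in total.

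If $t\in M_R$ and $M_R\ne\{t\}$, then $M_R$ contains a partner of $t$. To see this, descend from $M_R$ through operands containing $t$ until $\{t\}$ is first reached. The set visited just before is a subset of $M_R$, and it supplied a partner of $t$.

*Step 3: few typical gadgets have few partners.* Let $t$ be typical with fewer than $\theta$ partners. Consider a class $i$ that contains a partner of $t$. Fewer than $\theta\cdot n_i/(2\theta)=n_i/2$ of the heights $1,\dots,n_i$ show an agreement between $t$ and some partner of class $i$. So there are at least $n/2$ heights at which $t$ differs from all of these partners.

Choose one such height for each class that contains a partner, and add arbitrary heights until there are $r$ distinct ones. Let $R$ be the features of $Y_t$ at these heights. Then $M_R$ contains $t$ and none of its partners. By Step 2, $M_R=\{t\}$.

At least $n/2$ different heights occur in some choice of this kind, also when $t$ has no partner at all. Hence at least $n/(2r)$ sets $R$ satisfy $M_R=\{t\}$. There are at most $d^r<2m$ sets $R$ in all. So at most $4rm/n\le m/4$ typical gadgets have fewer than $\theta$ partners.

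By Step 1, the expected number of gadgets with at least $\theta$ partners is then at least $m/4$. By Step 2, $\mathbb E[u_j]\ge m\theta/8$. ∎

### 4.4 The Cost of Interactions

We can now combine the algorithm with the three lower bounds.

**Theorem 15 (Cost of Shapley-Taylor Indices).** *Assume (1), and let $\Delta,\beta,\kappa_k$ be as in (2).*

1. *For pairs,*
$$C_2(L,D,d)=\Theta\Big(L+\frac{L\,\Delta\log(4d/\Delta)}{\log L}\Big).$$
2. *For every order $k\ge2$,*
$$\Omega\big(L(1+\kappa_k)^{1/(k-1)}\big)\le C_k(L,D,d)\le O\big(L(1+\kappa_k)^{k-1}\big).$$
*Hence $C_k=O(L)$ if and only if $\Delta\log^{k-1}(4d/\Delta)=O(\log L)$.*
3. *If $D\ge2\log L$, then*
$$\Omega\big(L\kappa_2^{k-1}/\sigma\big)\le C_k(L,D,d)\le O\big(L\kappa_2^{k-1}\big).$$
*Here $\sigma=O(\log d)$, and $\sigma=O(1/\eta)$ if $D\le d^{1-\eta}$.*

*Algorithm 1 attains all the upper bounds in total running time.*

**Proof.** The lower bounds are **Lemmas 12, 14 and 13**, in that order. The upper bounds follow from **Theorem 8**. In the third case $\Delta\ge D/2$, so $\kappa_2\ge2$ and $D\beta/\log L\le2\kappa_2$. The bounds on $\sigma$ follow from $\kappa_2\le\Delta\beta\le2d$, together with $\beta\ge\eta\log d$ when $D\le d^{1-\eta}$. ∎

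**Corollary 16 (Balanced Trees).** *Let $D\le d\le2^{D/k}$. Then $C_k(2^D,D,d)=O(2^D)$ if and only if $\log d=O(D^{1/k})$.*

**Proof.** Here $\Delta=\log d$ and $\beta=\Theta(\log d)$, so $\kappa_k=\Theta(\log^kd/D)$. ∎

**Corollary 17 (Deep Trees).** *Let $D=d$ and $L=d^k$, with $d$ large. Then $C_2=\Theta(L^{3/2}/\log L)$ when $k=2$, and in general*

$$\Omega\big(L^{2-1/k}/\log^kL\big)\le C_k\le O\big(L^{2-1/k}/\log^{k-1}L\big).$$

**Proof.** Here $\Delta=\Theta(d)$ and $\beta=\Theta(1)$, so $\kappa_2=\Theta(d/\log d)$. ∎

The following table compares the bounds for pairwise indices.

| Trees | Taylor-TreeSHAP | Edge by edge | Optimal dummy-safe cost |
|---|---|---|---|
| $L=2^D$ and $\log d\le\sqrt D$ | $O(LD^2)$ | $O(LD)$ | $\Theta(L)$ |
| $L=2^D$ and $\sqrt D\le\log d\le D/2$ | $O(LD^2)$ | $O(LD)$ | $\Theta(L\log^2d/D)$ |
| $D=d=\sqrt L$ | $O(L^2)$ | $O(L^{3/2})$ | $\Theta(L^{3/2}/\log L)$ |

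The lower bounds use only the last sentence of **Lemma 2**, which says which coefficients are non-zero. They therefore hold for any index with the same pattern of non-zero coefficients. This includes the Shapley and Banzhaf interaction indices, which average $\mathbb E[\nabla_K(S)]$ against other positive measures on $(0,1)$.

## 5. Extension to Programs with Cancellations

One might hope to prove **Theorem 15** for all programs that are correct in exact arithmetic. The next result shows that this is impossible. It adapts the blocking method that Matoušek (1991) introduced for dominance products.

**Theorem 18 (Speed from Cancellation).** *Suppose that $n\times n$ matrices can be multiplied with $O(n^{\omega_0})$ arithmetic operations, where $2\le\omega_0\le3$. If $d^2\le L$, then all pairwise indices can be computed in exact arithmetic with $O(L\,d^{(\omega_0-1)/2})$ operations, at any depth.*

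**Proof.** Use the weights of Section 3.1. Let $\boldsymbol p_e\in\{0,1\}^{2d}$ indicate the literals above $e$, and let $\boldsymbol 1_\lambda$ be the unit vector of the literal $\lambda$. By **Lemma 6**, we have $F[\{\lambda,\mu\}]=G_{\lambda\mu}+G_{\mu\lambda}$, where

$$G=\sum_e w(e)\,\boldsymbol 1_{\lambda(e)}\,\boldsymbol p_e^{\,T}.$$

A depth-first traversal has $O(L)$ steps, each of which adds or removes one literal from the current path. Cut it into runs of $c=\lceil d^{(\omega_0-1)/2}\rceil\le d$ steps. Replace each $\boldsymbol p_e$ by the indicator of the path at the start of the run in which $e$ is entered.

The modified sum is the product of a $2d\times O(L/c)$ matrix and an $O(L/c)\times2d$ matrix. Since $L/c\ge d$, it costs $O(L\,d^{\omega_0-1}/c)$ operations. Each $\boldsymbol p_e$ was changed in at most $c$ entries, so correcting the result takes $O(Lc)$ additions and subtractions. Both terms are within the stated bound. ∎

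Take $D=d=\sqrt L$ and $\omega_0=2.372$ (Duan et al., 2023). The cost is $O(L^{1.343})$, whereas dummy-safe programs need $\Omega(L^{3/2}/\log L)$ operations. The recently announced exponent $9/4$ (OpenAI, 2026) lowers the first bound to $O(L^{1.313})$. By **Corollary 17**, any programs this fast must, on some trees, let rounding errors assign an interaction to an unused feature.

## 6. Conclusion

The linear running time of Interventional TreeSHAP extends to interactions of order $k$, among dummy-safe programs, exactly when $\Delta\log^{k-1}(4d/\Delta)=O(\log L)$. Upward propagation therefore does generalize on balanced trees, for up to $2^{O(D^{1/k})}$ features. Beyond this threshold, the obstacle reported by Laberge and Pequignot applies to every dummy-safe program, and on deep trees it costs a polynomial factor.

For pairs we have determined the cost up to a constant factor. For $k\ge3$ we have located the threshold, and determined the cost up to a logarithmic factor when $D\ge2\log L$. The exact rate above the threshold for nearly balanced trees remains open. Our results concern the worst case for one input and one baseline, and we have not tested whether the tables of **Algorithm 1** pay off at the tree sizes used in practice.
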